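\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Smoothed Complexity of Clustering with Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running time of \emph{networked $K$-means} ($NK$-means), the algorithm of Kar and Swenson in which agents cluster their joint data by exchanging only cluster heads with their neighbors. A penalty parameter $\rho$ controls how strongly neighbors are made to agree. We show that the smoothed complexity of the algorithm changes from exponential to polynomial as $\rho$ grows. If $\rho$ exceeds a fixed polynomial in the problem size and the inverse noise level, then on Gaussian-perturbed data, with high probability, the partition stops changing within $\rho$ times a polynomial number of rounds. This holds on every connected graph, for any number of clusters, in any dimension, and from all seeds whose network averages are separated. For every fixed $\rho$, in contrast, there are perturbed instances in fixed dimension on which such seeds lead to exponentially many changes. Thus the polynomial smoothed complexity of Lloyd's algorithm can be lost under decentralization, and a polynomial penalty restores it. We also give a distributed stopping rule.
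\end{abstract}

\section{Introduction}

In sensor networks and similar systems, the data to be clustered is spread over many agents, and each agent can talk only to a few others. \citet{KS} proposed the $NK$-means algorithm for this setting. Each agent keeps its own copy of the $K$ cluster heads, assigns its own points to the nearest copy, and moves each copy toward a weighted mean of the assigned points and the neighbors' copies. The neighbors have weight $\rho$. Kar and Swenson proved that the heads converge, and that for large $\rho$ the clustering becomes, after finitely many rounds, cost-equivalent to a Lloyd's minimum of the joint data.

Every round costs communication on every link, so one needs to know how many rounds this takes. Their arguments rest on compactness and give no bound. Their experiment suggests that the answer depends on $\rho$ in an interesting way: the partition needed more than $5000$ rounds to settle at $\rho=2$, only $123$ at $\rho=10^2$, and $1015$ at $\rho=10^4$.

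For Lloyd's algorithm the corresponding question has a well-known answer. The number of iterations is exponential in the worst case \citep{Vattani}, but polynomial after a small Gaussian perturbation of the data, whatever the seeds \citep{AMR}. We determine whether this guarantee survives decentralization.

\medskip
\noindent\textbf{Main Contributions}.

1. When $\rho$ is at least a fixed polynomial in the size of the instance and the inverse noise level, $NK$-means settles on its final partition in $\rho$ times a polynomial number of rounds (Theorem~\ref{th:upper}). The linear dependence on $\rho$ is optimal. As in \citet{AMR}, clusters that become empty are discarded.

2. A polynomially large $\rho$ is necessary. For every fixed $\rho$, and also for $\rho$ growing as a smaller polynomial, the smoothed complexity is exponential (Theorem~\ref{th:lower}). This happens in dimension $16$, on a graph of diameter four, with at most one point per agent.

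3. For every $\rho$, a partition that persists for $\rho$ times a polynomial number of rounds never changes again (Theorem~\ref{th:stop}), so the agents can tell when to stop. We also bound the value of $\rho$ at which the output is an exact Lloyd's minimum (Corollary~\ref{cor:exact}).

\medskip
\noindent\textbf{Related Work}.
The convergence theory of \citet{KS} was extended to general smooth losses by \citet{ABJK}, and \citet{Armacki26} study initialization. Another method with asymptotic guarantees is due to \citet{FCG}. To our knowledge, no bound on the time of the last reassignment was known for $NK$-means. A different approach is to simulate Lloyd's algorithm, running a network-wide averaging protocol to completion in each iteration \citep{OSH,ROHJ}. Such methods inherit the iteration count of Lloyd's algorithm. Rates are also known for federated $K$-means on separated mixtures \citep{VZGM} and for the approximate stationarity of Lloyd's iterates \citep{PJL}. Approximate stationarity does not say when the partition stops changing.

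Smoothed analysis was introduced by \citet{ST}. For Lloyd's algorithm, bounds of \citet{AV} and \citet{MR} led to the polynomial bound of \citet{AMR}, which is the closest earlier result. Our Lemma~\ref{lm:cancel} adapts their transition blueprints. Their proof also needs the heads to be well separated, and obtains this from the fact that any two clusters are separated by a hyperplane. That fact fails in a network, where each agent uses its own hyperplanes. The main new step in our upper bound is a dynamical proof that heads which start apart stay apart (Proposition~\ref{prop:apart}). The lower bound shows what can happen when they are not apart. It combines a counter adapted from the local max-cut construction of \citet{MS}, which simplifies that of \citet{MT}, with exponentially accurate random subset sums in the manner of \citet{Lueker}.

\medskip
\noindent\textbf{Organization.}
Sections~\ref{sec:notation} and~\ref{sec:problem} give the notation and the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:data} collects properties of perturbed data. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound.

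\section{Notation}\label{sec:notation}

The norm $\|\cdot\|$ is Euclidean, and tuples of vectors are stacked. The communication graph $G=(V,E)$ is undirected and connected, with $M\ge2$ agents. Agent $m$ has neighborhood $\Omega_m$ and degree $d_m$. We write $D$ for the degree matrix and $L$ for the Laplacian, so that $0\preceq L\preceq 2D$. These matrices act separately on each head and each coordinate.

Agent $m$ holds a set $\calD_m\subset\R^p$, possibly empty, and there are $N$ points in all. A partition $\calC$ gives each point a \emph{label} in $\{1,\dots,K\}$. The points with label $k$ form the cluster $\calC^k$, and $\calC^k_m=\calC^k\cap\calD_m$. The label $k$ is \emph{live} in $\calC$ if $\calC^k\neq\emptyset$.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{The $NK$-means Algorithm}

Fix $\rho\ge1$ and $\alpha\in(0,1)$. This range contains the step sizes allowed by \citet{KS}. Agent $m$ starts from seeds $x_m^k(0)\in\R^p$. Round $t=0,1,\dots$ has two steps.

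\begin{enumerate}
\item[(i)] \textbf{Reassign}. Each $y\in\calD_m$ receives a label $k$ minimizing $\|y-x_m^k(t)\|$, with ties broken arbitrarily. This defines $\calC(t)$. For $t\ge1$ only labels that are live in $\calC(t-1)$ may be used.
\item[(ii)] \textbf{Center update}. For all $m$ and $k$,
\begin{equation}\label{eq:update}
x_m^k(t+1)=(1-\alpha)x_m^k(t)+\alpha\mu_m^k(t),\qquad
\mu_m^k(t)=\frac{\sum_{y\in\calC_m^k(t)}y+\rho\sum_{l\in\Omega_m}x_l^k(t)}{|\calC_m^k(t)|+\rho d_m}.
\end{equation}
\end{enumerate}
The \emph{settling time} $T$ is the least $t$ such that $\calC(s)=\calC(t)$ for all $s\ge t$.

\begin{remark}
The last sentence of step (i) discards a cluster that is empty in the whole network. It is the convention of \citet{AMR}, and our only change to the algorithm of \citet{KS}. It can be implemented by flooding $K$ bits between rounds, and it has no effect on runs in which no cluster empties.

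Without it, $T$ has no bound that is uniform in the seeds. Take two points $y_1,y_2$ and seed head $1$ at $y_1$. While it owns both points, its copy at the agent holding $y_1$ moves monotonically toward $y_2$. Its distance from $y_1$ approaches, but never attains, some $r>0$. Seed head $2$ on the opposite side of $y_1$, at distance slightly less than $r$. It then captures $y_1$ as late as we please.
\end{remark}

We call $\calC$ a \emph{strict Lloyd's minimum} if every point is strictly closer to the centroid of its own cluster than to the centroid of any other nonempty cluster.

\subsection{Perturbed Data}

\begin{assumption}\label{ass:smooth}
The points $y_1,\dots,y_N$ are independent Gaussians with covariance $\sigma^2I_p$, $0<\sigma\le1$, and arbitrary means in the unit ball. The graph, the allocation of points to agents, $K$, $\rho$ and $\alpha$ are fixed before the points are drawn. The seeds may depend on the points.
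\end{assumption}

Throughout, $P\ge2$ is any number that is at least each of
\[
N,\quad M,\quad K,\quad p,\quad 1/\sigma,\quad 1/\alpha,\quad 1/(1-\alpha).
\]
The \emph{mean heads} are $z^k_t=\sum_m d_mx_m^k(t)/\sum_m d_m$.

\begin{definition}
Seeds are \emph{admissible} if $\|x_m^k(0)\|\le P$ for all $m,k$, and $\|z_0^k-z_0^l\|\ge1/P$ for all $k\ne l$.
\end{definition}

Thus the agents need not start in agreement. If they do, the condition only asks that the $K$ seeds be bounded and not almost equal.

\section{Main Results}\label{sec:main}

In the following statements $c$ denotes an absolute constant. The first result gives the polynomial bound.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{ass:smooth} hold and let $\rho\ge P^c$. With probability at least $1-1/P$, every run of $NK$-means from admissible seeds satisfies
\[
T\le\rho P^c .
\]
Moreover, its final partition is a strict Lloyd's minimum of a dataset obtained by moving each point by at most $P^c/\rho$.
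\end{theorem}

The second result shows that the hypothesis on $\rho$ cannot be removed.

\begin{theorem}\label{th:lower}
Let $n$ be sufficiently large, $1\le\rho\le2^n$ and $0<\alpha\le1/2$. There is an instance satisfying Assumption~\ref{ass:smooth} with
\[
p=16,\qquad K=2n+2,\qquad N,M\le n^c,\qquad \sigma\ge\frac1{\rho n^c},
\]
and at most one point per agent, for which the following holds with probability $1-o(1)$ as $n\to\infty$. There are seeds from which no cluster ever becomes empty and the partition changes at least $3^n$ times. These seeds are admissible for every $P\ge\rho n^c$.
\end{theorem}

The third result needs neither a large $\rho$ nor separated seeds.

\begin{theorem}\label{th:stop}
Let Assumption~\ref{ass:smooth} hold and let $\rho\ge1$. With probability at least $1-1/(2P)$, the following holds in every run whose seeds have norm at most $P$. If the partition $\calC(t)$ has been used in at least $\rho P^c$ of the rounds $0,\dots,t$, then $T\le t$.
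\end{theorem}

\subsection{Discussion}

\noindent\textbf{The Choice of $\rho$}.
Let $\alpha$ be at least inverse polynomial in $n$. For fixed $\rho$, Theorem~\ref{th:lower} gives $T\ge\exp(P^{\Omega(1)})$. Taking $\rho$ to be a large power of $n$ gives the same conclusion with $\rho\ge P^{1-a}$, for any fixed $a>0$. So the smallest penalty that guarantees polynomial smoothed complexity lies between $P^{1-o(1)}$ and $P^c$. We have not optimized $c$, and the value that our proof gives is large.

Beyond that point, increasing $\rho$ costs time linearly. From a common seed, the heads move by $O((t+1)/\rho)$ in $t$ rounds when the other parameters are fixed (see the proof of Lemma~\ref{lm:mean}). Hence $T=\Omega(\rho)$ whenever the first partition has no ties and is not the final one.

\medskip
\noindent\textbf{Stopping}.
Each agent can forward the index of the latest round in which it knows a reassignment to have occurred. Once this index is $\rho P^c+M$ rounds old, Theorem~\ref{th:stop} certifies that the partition is final in the whole network.

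\medskip
\noindent\textbf{Exact Lloyd's Minima}.
\citet{KS} show that a Lloyd's minimum is recovered once $\rho$ exceeds an unspecified threshold. We can bound that threshold. Let $\Lambda$ be the expected number of partitions that are strict Lloyd's minima of the perturbed data.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{th:upper}, with probability at least $1-1/P-P^c\Lambda/\rho$, every run from admissible seeds ends in a strict Lloyd's minimum of the data itself.
\end{corollary}

A strict Lloyd's minimum is a Voronoi partition, and there are at most $(2NK)^{O(Kp)}$ of these \citep{IKI,Warren}. For fixed $K$ and $p$, therefore, $NK$-means computes an exact Lloyd's minimum in polynomially many rounds.

\section{Properties of Perturbed Data}\label{sec:data}

In this section and the next we rescale space so that $\sigma=1$. Seeds then have norm at most $P^2$, and admissible mean seeds remain $1/P$ apart. Put $R=P^5$.

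We write $a\lesssim b$ if $a\le P^{O(1)}b$ with an absolute exponent. We will choose small numbers $\eta,\delta,\varepsilon$, in this order, each a fixed negative power of $P$, and then take $\rho$ large. The exponents hidden in $\lesssim$ do not depend on these choices.

If $Y$ is Gaussian in $\R^p$ with covariance $s^2I_p$, then for every point $a$, hyperplane $\Pi$ and number $b$,
\begin{equation}\label{eq:gauss}
\begin{gathered}
\Pr[\|Y-a\|\le r]\le (r/s)^p,\qquad \Pr[\operatorname{dist}(Y,\Pi)\le r]\le r/s,\\
\Pr\big[\,\big|\|Y-a\|-b\big|\le r\big]\le 2p^{3/2}r/s .
\end{gathered}
\end{equation}
The first two bounds are standard. For the third, some coordinate $j$ satisfies $|Y_j-a_j|\ge\|Y-a\|/\sqrt p$. The part of the shell where this holds meets each line parallel to the $j$th axis in a set of length at most $4r\sqrt p$. Now sum over $j$.

\begin{lemma}\label{lm:generic}
There is $\eta=P^{-O(1)}$ such that the following hold with probability at least $1-1/(4P)$.
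\begin{enumerate}
\item[(G0)] Every point has norm at most $R$.
\item[(G1)] The distances of any $2p$ points from any hyperplane have sum greater than $\eta$.
\item[(G2)] $\|\sum_i a_iy_i\|>\eta$ for every nonzero integer vector $a$ with $\|a\|_\infty\le2N$ and at most $100p$ nonzero entries.
\item[(G3)] $\big|\|y_i-y_j\|-\|y_i-y_l\|\big|>\eta$ for all distinct $i,j,l$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality, (G0) fails with probability at most $Np/P^8\le P^{-6}$. By \eqref{eq:gauss}, (G2) fails with probability at most $(5N^2)^{100p}\eta^p$, and (G3) with probability at most $2N^3p^{3/2}\eta$.

Suppose that $2p$ given points violate (G1). The unit normal of the hyperplane has an entry, say the $j$th, of absolute value at least $1/\sqrt p$. The vector in $\R^{2p}$ of $j$th coordinates of the points is then within $\sqrt p\,\eta$ of the span of the other $p-1$ coordinate vectors and the all-ones vector. Given the other coordinates, this has probability at most $(\sqrt p\,\eta)^p$. So (G1) fails with probability at most $pN^{2p}(\sqrt p\,\eta)^p$.
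\end{proof}

For a single tuple of heads $z=(z^1,\dots,z^K)$, define the cost and its negative gradient by
\[
\calH(z,\calC)=\frac12\sum_k\sum_{y\in\calC^k}\|y-z^k\|^2,\qquad g^k(z,\calC)=\sum_{y\in\calC^k}(y-z^k).
\]
Reassigning a point changes $g$. The next lemma shows that, when the heads are separated, the changes caused by nearly tied points cannot cancel. Its proof follows the method of \citet{AMR}.

\begin{lemma}\label{lm:cancel}
For $0<\delta\le1$ there is $\varepsilon=(\delta/P)^{O(1)}$ such that, outside an event of probability $1/(4P)$, conditions (G0)--(G3) imply the following. Let $\calC,\calC'$ have the same live labels, and let $z$ be a tuple whose live heads have norm at most $R$ and are pairwise at least $\delta$ apart. Suppose that
\begin{enumerate}
\item[(a)] $\|g(z,\calC)-g(z,\calC')\|\le\varepsilon$, and
\item[(b)] $\big|\|y-z^k\|^2-\|y-z^l\|^2\big|\le\varepsilon$ whenever $y\in\calC^k\cap\calC'^l$.
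\end{enumerate}
Then $\calC=\calC'$.
\end{lemma}

\begin{proof}
Suppose $\calC\ne\calC'$. Form a directed multigraph on the labels, with an edge $e$ from $k$ to $l$ for each point $y_e\in\calC^k\cap\calC'^l$, $k\neq l$. Take a weakly connected component with $n_E\ge1$ edges and $n_V$ vertices. Let $s_{ke}$ be $1$ if $e$ enters $k$, $-1$ if it leaves $k$, and $0$ otherwise. Put $q_k=\sum_es_{ke}y_e$ and $\nu_k=\sum_es_{ke}$. By (a),
\begin{equation}\label{eq:vertex}
\|q_k-\nu_kz^k\|\le\varepsilon .
\end{equation}
Call $k$ \emph{balanced} if $\nu_k=0$. For small $\varepsilon$ the component has three properties.

First, no vertex has degree one. Otherwise its point would be within $\varepsilon$ of one head by \eqref{eq:vertex}, and within $2\sqrt\varepsilon$ of another by (b).

Second, every balanced vertex has degree greater than $100p$, by \eqref{eq:vertex} and (G2). So there are at most $n_E/(50p)$ of them.

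Third, no two vertices of degree two are adjacent. Such vertices are unbalanced, so each of their heads is within $\varepsilon/2$ of the midpoint of its two points. Let $e$ join two of them, and let $f,f'$ be their other edges. If $f=f'$, the two heads are within $\varepsilon$. If $f\ne f'$, then (b) gives $|\|y_e-y_f\|-\|y_e-y_{f'}\||\le4\sqrt\varepsilon$, contrary to (G3).

Hence the number $n_2$ of vertices of degree two is at most $n_E/2$, and $3n_V\le2n_E+n_2\le5n_E/2$. At least $n_E/6$ edges therefore lie outside any spanning tree.

Fix an $\varepsilon$-net of the ball of radius $R$ with at most $(3R/\varepsilon)^p$ points. Let $\hat z^k$ be a net point nearest to $z^k$ if $k$ is balanced, and let $\hat z^k=q_k/\nu_k$ otherwise. Then $\|\hat z^k-z^k\|\le\varepsilon$. By (b), the point of each edge $(k,l)$ is within some $w\lesssim\varepsilon/\delta$ of the bisector of $\hat z^k$ and $\hat z^l$.

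We bound the probability of this last event for a fixed component and fixed net points. Condition on all the $q_k$. This fixes the bisectors. Choose a spanning tree and reveal the points on the other edges one at a time. Even when all the other non-tree points are known, $y_e$ can still vary along its fundamental cycle. Its conditional law is then Gaussian with covariance $I_p$ divided by the length of that cycle, which is at most $K$. By \eqref{eq:gauss} the event has probability at most $(\sqrt K w)^{n_E/6}$.

There are at most $(NK^2)^{n_E}$ components and $(3R/\varepsilon)^{n_E/50}$ choices of net points. For small $\varepsilon$ we have $\sqrt Kw\le\varepsilon^{1/2}$ and $3R/\varepsilon\le\varepsilon^{-2}$. The total probability is at most $\sum_{n_E\ge1}(NK^2\varepsilon^{1/12-1/25})^{n_E}\le1/(4P)$.
\end{proof}

\section{Convergence of $NK$-means for Large $\rho$}\label{sec:upper}

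We first show that the mean heads follow an approximate gradient flow of the $K$-means cost. We then prove the stopping rule, show that the mean heads stay apart, and combine these facts. Under (G0), all heads remain in the ball of radius $R$, since \eqref{eq:update} takes convex combinations.

\subsection{The Mean Heads}

Up to a constant factor, the objective of \citet{KS} is
\[
J(x,\calC)=\frac12\sum_{m,k}\sum_{y\in\calC_m^k}\|y-x_m^k\|^2+\frac\rho2\sum_{\{m,l\}\in E}\sum_k\|x_m^k-x_l^k\|^2 .
\]
Write $J_t=J(x(t),\calC(t))$, $\calH_t=\calH(z_t,\calC(t))$ and $g_t=g(z_t,\calC(t))$. Put
\[
h=\frac{\alpha}{\rho\sum_md_m},\qquad v_t=\frac{z_{t+1}-z_t}{h}.
\]
By \eqref{eq:update}, $\rho d_m(\mu_m^k-x_m^k)=\sum_{y\in\calC_m^k}(y-\mu_m^k)+\rho\sum_{l\in\Omega_m}(x_l^k-x_m^k)$. Summing over $m$ gives
\begin{equation}\label{eq:mean}
v_t^k=\sum_m\sum_{y\in\calC_m^k(t)}\big(y-\mu_m^k(t)\big).
\end{equation}
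In particular $\|v_t\|\lesssim1$. We call $h$ times a number of rounds their \emph{duration}. Viewing the network average as an inexact gradient method is standard \citep{YLY}. We will need the exact constant in \eqref{eq:F3} below.

\begin{lemma}\label{lm:mean}
Let (G0) hold and $\rho\ge1$. For all $t$,
\begin{equation}\label{eq:descent}
J_t-J_{t+1}\ \ge\ J_t-J(x(t+1),\calC(t))\ \ge\ \frac{\alpha(1-\alpha)}{N+\rho M}\,\|\nabla_xJ(x(t),\calC(t))\|^2 .
\end{equation}
There are $t_0\lesssim\log(2\rho)$ and $\gamma$ with $h\le\gamma\lesssim1/\rho$ such that, for $t\ge s\ge t_0$, we have $J_t\lesssim1$ and
\begin{align}
\|v_t-g_t\|&\le\gamma,\label{eq:F1}\\
\calH_t&\le\calH(z_t,\calC)+\gamma\quad\text{if $\calC$ uses only labels live in $\calC(t)$},\label{eq:F2}\\
h\sum_{r=s}^{t-1}\|v_r\|^2&\le\calH_s-\calH_t+\gamma.\label{eq:F3}
\end{align}
\end{lemma}

\begin{proof}
Reassignment does not increase $J$. Let $S$ be the diagonal matrix of the sizes $|\calC_m^k(t)|$, let $B=S+\rho D$, and let $\Delta=x(t+1)-x(t)$. Then $\Delta=-\alpha B^{-1}\nabla_xJ$, and the Hessian of $J$ is $S+\rho L\preceq2B$. The center update decreases $J$ by exactly
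\begin{equation}\label{eq:drop}
\alpha^{-1}\Delta^\top B\Delta-\tfrac12\Delta^\top(S+\rho L)\Delta .
\end{equation}
This is at least $(\alpha^{-1}-1)\Delta^\top B\Delta$, which gives \eqref{eq:descent}.

Next split $\Delta$ into its degree-weighted mean $hv_t$ and a part $\Delta_\perp$ that is $D$-orthogonal to the constants. Since $\frac12\Delta^\top L\Delta\le\Delta_\perp^\top D\Delta_\perp$, the quantity \eqref{eq:drop} is at least $(\rho/\alpha)(\sum_md_m)\|hv_t\|^2$. Hence
\begin{equation}\label{eq:dissip}
J_t-J_{t+1}\ge h\|v_t\|^2 .
\end{equation}

Each $\mu_m^k$ is within $2RN/\rho$ of the average of the neighboring heads. So \eqref{eq:update} is multiplication by $I-\alpha D^{-1}L$, up to an error $\lesssim1/\rho$. This matrix is self-adjoint for the inner product given by $D$. Since $\lambda_2(L)\ge M^{-2}$, its eigenvalues on the complement of the constants lie in $[1-2\alpha,\,1-\alpha M^{-3}]$. They thus have absolute value at most $1-P^{-O(1)}$. After $t_0\lesssim\log(2\rho)$ rounds we therefore have
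\[
\|x_m^k(t)-z_t^k\|\lesssim1/\rho,\qquad\|\mu_m^k(t)-z_t^k\|\lesssim1/\rho .
\]
Now \eqref{eq:F1} follows from \eqref{eq:mean}, and \eqref{eq:F2} follows from the reassignment rule. Also $|J_t-\calH_t|\lesssim1/\rho$, so $J_t\lesssim1$, and \eqref{eq:dissip} gives \eqref{eq:F3}.
\end{proof}

\subsection{The Stopping Rule}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:stop}}]
Fix a partition $\calC$. The minimizer $\hat x$ of $J(\cdot,\calC)$ is unique on the live labels. For live $l$, the head $\hat x_m^l$ is an affine combination of the points of $\calC^l$, with coefficients that do not depend on their positions. It is thus Gaussian with covariance $s^2I_p$ for some $s^2\ge1/N$, and independent of all other clusters. Apply the last bound in \eqref{eq:gauss} and sum over the $K^N$ partitions. For some $\zeta=K^{-N}P^{-O(1)}$, with probability at least $1-1/(4P)$,
\begin{equation}\label{eq:margin}
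\big|\|y-\hat x_m^l\|-\|y-\hat x_m^k\|\big|\ge\zeta
\end{equation}
for every $\calC$, every $y\in\calC_m^k$ and every live $l\ne k$. Assume this and (G0).

On a live label the Hessian $S+\rho L$ is at least $M^{-2}I$. Indeed, follow a path from agent $m$ to an agent that holds a point with this label. The Cauchy--Schwarz inequality gives $\xi_m^2\le M\,\xi^\top(S+\rho L)\xi$ for all $\xi\in\R^M$. On the other labels the Hessian is $\rho L$, whose nonzero eigenvalues are also at least $M^{-2}$.

Let $\Phi_t=J_t-\min_xJ(x,\calC)$. This sequence is nonincreasing, and $\Phi_{t_0}\lesssim1$. Whenever $\calC(t)=\calC$, we have $0\le\Phi_t\le M^2\|\nabla_xJ\|^2/2$, so \eqref{eq:descent} gives $\Phi_{t+1}\le(1-P^{-O(1)}/\rho)\Phi_t$. At such a round, every live head is within $M\sqrt{2\Phi_t}$ of its value in $\hat x$.

We have $t_0\lesssim\rho$ and $\log(1/\zeta)\lesssim1$. So if $\calC(t)=\calC$ and $\calC$ has been used $\rho P^{c}$ times, then $M\sqrt{2\Phi_t}<\zeta/3$. Since $\calC$ is a nearest-head partition for $x(t)$, every difference in \eqref{eq:margin} must be positive. The center update does not increase $J(\cdot,\calC)$, so the live heads stay within $\zeta/3$ of $\hat x$. Hence $\calC(t+1)=\calC$, and the same argument applies to all later rounds.
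\end{proof}

\subsection{The Mean Heads Stay Apart}

Two nearby heads can approach each other only if both of their clusters lie close to their bisector. Such clusters are small, and there are few enough of them for Lemma~\ref{lm:generic} to apply. The difficulty is that the run might alternate rapidly among many small clusters whose effects cancel on average. We first show that the velocity cannot oscillate in this way.

\begin{lemma}\label{lm:osc}
Let (G0) hold. Let $w\ge1$ be an integer with $\theta=wh\le1$, and put $\bar v_t=(z_t-z_{t-w})/\theta$. For every interval $I$ of rounds $t\ge t_0+w$ with duration at most $1$,
\[
h\sum_{t\in I}\|v_t-\bar v_t\|^2\lesssim\theta+\gamma/\theta .
\]
\end{lemma}

\begin{proof}
Let $a_t$ be the average of $\|v_r\|^2$ over $t-w\le r<t$. The labels live at round $t$ are live at round $t-w$. By \eqref{eq:F3} and \eqref{eq:F2},
\[
\theta a_t\le\calH(z_{t-w},\calC(t))-\calH(z_t,\calC(t))+2\gamma
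\le\theta\ip{g_t}{\bar v_t}+\tfrac N2\theta^2\|\bar v_t\|^2+2\gamma .
\]
By \eqref{eq:F1}, it follows that $a_t-\ip{v_t}{\bar v_t}\lesssim\theta+\gamma/\theta$. Also $\|\bar v_t\|^2\le a_t$ by convexity. Expanding the square,
\[
\|v_t-\bar v_t\|^2\le\|v_t\|^2-a_t+P^{O(1)}(\theta+\gamma/\theta).
\]
The sum of $\|v_t\|^2-a_t$ over $I$ telescopes to at most $w\max_r\|v_r\|^2\lesssim w$. Multiply by $h$.
\end{proof}

\begin{proposition}\label{prop:apart}
There is $\delta=P^{-O(1)}$ with the following property. Let (G0)--(G2) hold, let the seeds be admissible, and let $\rho$ exceed a sufficiently large power of $P$. Then $\|z_t^k-z_t^l\|\ge\delta$ whenever $t\ge t_0$ and $k\ne l$ are live in $\calC(t)$.
\end{proposition}

\begin{proof}
Put $u_t=z_t^k-z_t^l$. Before round $t_0$ the mean heads move by $\lesssim\log(2\rho)/\rho$, so $\|u_{t_0}\|\ge1/(2P)>2\delta$. We take $\rho$ so large that $\gamma\le\delta^2/4$ and $\|u_{t+1}-u_t\|\le\delta/2$ for all $t$.

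Suppose that the claim first fails for $k,l$ at round $t_1$. Both labels are live up to that round. There is $s\in(t_0,t_1)$ such that $\|u_s\|\ge3\delta/2$ and $\delta\le\|u_t\|\le2\delta$ for $s\le t<t_1$.

\medskip
\noindent\emph{Step 1: the approach takes time, and the two clusters are thin.}
Let $W_t$ be the sum of the distances of the points of $\calC^k(t)\cup\calC^l(t)$ from the bisector of $z_t^k$ and $z_t^l$. Let $W_t'$ be the same sum, with the points on the wrong side counted negatively. Expanding about the midpoint of the two heads gives
\[
\Big\langle\frac{u_t}{\|u_t\|},\,g_t^k-g_t^l\Big\rangle=W_t'-\tfrac12\big(|\calC^k(t)|+|\calC^l(t)|\big)\|u_t\| .
\]
Relabeling the points on the wrong side would lower $\calH$ by $\|u_t\|(W_t-W_t')/2$. So \eqref{eq:F2} gives $W_t'\ge W_t-2\gamma/\delta$. Using \eqref{eq:F1}, we obtain
\begin{equation}\label{eq:repel}
\|u_{t+1}\|\ge\|u_t\|+h(W_t-2N\delta),\qquad s\le t<t_1 .
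\end{equation}
The norm of $u$ falls by at least $\delta/2$ on this interval, so $h(t_1-s)\ge1/(4N)$. Let $I$ be an initial segment of $[s,t_1)$ with duration $\ell\in[1/(8N),1/(4N)]$. Summing \eqref{eq:repel} over $I$ gives
\begin{equation}\label{eq:thin}
h\sum_{t\in I}W_t\le2\delta .
\end{equation}

\noindent\emph{Step 2: the two heads have nearly equal velocities.}
Apply Lemma~\ref{lm:osc} with $\sqrt\delta\le\theta\le2\sqrt\delta$ to the rounds $t\ge s+w$ of $I$. For these rounds, $\|\bar v_t^k-\bar v_t^l\|=\|u_t-u_{t-w}\|/\theta\le4\sqrt\delta$. The first $w$ rounds of $I$ have duration $\theta$. Together with \eqref{eq:F1}, this gives
\begin{equation}\label{eq:same}
h\sum_{t\in I}\|g_t^k-g_t^l\|^2\lesssim\sqrt\delta .
\end{equation}
Put $\tau=\delta^{1/6}$. Call $t\in I$ \emph{good} if $W_t\le\tau$ and $\|g_t^k-g_t^l\|\le\tau$. By \eqref{eq:thin} and \eqref{eq:same}, the other rounds of $I$ have total duration $\lesssim\tau$. We choose $\delta$ so small that every quantity in this proof that is $\lesssim\tau$ is less than $\min\{\eta,\ell\}$. In particular, good rounds exist.

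\medskip
\noindent\emph{Step 3: all good rounds have the same pair of clusters.}
At a good round put $A=\calC^k(t)$ and $B=\calC^l(t)$. By (G1), $|A|+|B|<2p$. Write $\Sigma_A,\Sigma_B$ for the sums of these sets and $\nu=|A|-|B|$. Since $g_t^k-g_t^l=\Sigma_A-\Sigma_B-\nu z_t^k-|B|u_t$,
\begin{equation}\label{eq:special}
\|\Sigma_A-\Sigma_B-\nu z_t^k\|\lesssim\tau .
\end{equation}
By (G2), $\nu\ne0$. Let $t'$ be the next good round, with corresponding $A',B',\nu'$. Then $h(t'-t)\lesssim\tau$, so $\|z_{t'}^k-z_t^k\|\lesssim\tau$. By \eqref{eq:special},
\[
\|\nu'(\Sigma_A-\Sigma_B)-\nu(\Sigma_{A'}-\Sigma_{B'})\|\lesssim\tau .
\]
By (G2) every point has coefficient zero in this combination. Therefore $\{A',B'\}=\{A,B\}$.

\medskip
\noindent\emph{Step 4: the two clusters have nearly equal centroids.}
The point $z^*=(\Sigma_A-\Sigma_B)/\nu$ is unchanged when $A$ and $B$ are exchanged, so it is the same at all good rounds. Every round of $I$ is within duration $\lesssim\tau$ of a good one. By \eqref{eq:special}, both heads stay within $\lesssim\tau$ of $z^*$ throughout $I$. Hence $\|h\sum_{t\in I}(v_t^k+v_t^l)\|\lesssim\tau$.

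At good rounds, however, $v_t^k+v_t^l$ is within $\lesssim\tau$ of the fixed vector
\[
v^*=\Sigma_A+\Sigma_B-(|A|+|B|)z^*=\frac2\nu\big(|A|\Sigma_B-|B|\Sigma_A\big).
\]
It follows that $\ell\|v^*\|\lesssim\tau$, and so $\big\||A|\Sigma_B-|B|\Sigma_A\big\|\lesssim\tau$. The sets $A$ and $B$ are disjoint and nonempty, so this contradicts (G2).
\end{proof}

\subsection{The Settling Time}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:upper}}]
Take $\delta$ from Proposition~\ref{prop:apart} and then $\varepsilon$ from Lemma~\ref{lm:cancel}. With probability at least $1-1/P$, the conclusions of Lemmas~\ref{lm:generic} and~\ref{lm:cancel} and Theorem~\ref{th:stop} all hold. Take $\rho$ so large that $\gamma$ is smaller than $\varepsilon$ by a large power of $P$.

Call a round $t\ge t_0$ \emph{slow} if $\|g_t\|\le\varepsilon/4$, and \emph{fast} otherwise. At a fast round $\|v_t\|\ge\varepsilon/8$. By \eqref{eq:F3}, the number of fast rounds is $\lesssim1/(h\varepsilon^2)$.

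Let $t<t'$ be slow rounds with the same live labels, and suppose that $\|z_t-z_{t'}\|\le\varepsilon/(16NR)$. We check the hypotheses of Lemma~\ref{lm:cancel} for $z_t$, $\calC(t)$ and $\calC(t')$. The heads are separated by Proposition~\ref{prop:apart}. Condition (a) holds because $g(\cdot,\calC(t'))$ is $N$-Lipschitz. For (b), let $y\in\calC^k(t)\cap\calC^l(t')$. By \eqref{eq:F2}, the difference $\|y-z^k\|^2-\|y-z^l\|^2$ is at most $2\gamma$ at $z=z_t$ and at least $-2\gamma$ at $z=z_{t'}$. These two values differ by at most $\varepsilon/2$, which gives (b). Thus $\calC(t)=\calC(t')$.

Consequently, if two successive slow rounds have the same live labels but different partitions, the mean heads have moved by more than $\varepsilon/(16NR)$ between them. This takes at least $P^{-O(1)}\varepsilon/h$ fast rounds. The set of live labels changes at most $K$ times. So the number of distinct partitions used at slow rounds is $\lesssim\varepsilon^{-3}$, a bound that does not involve $\rho$. By Theorem~\ref{th:stop}, each of them is used $\lesssim\rho$ times before round $T$. Since $t_0\lesssim\rho$ and $1/h\lesssim\rho$, we conclude that $T\lesssim\rho\varepsilon^{-3}$.

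Let $\calC$ be the final partition, with centroids $\bar y^k$. By \eqref{eq:F3}, $v_t\to0$. By \eqref{eq:F1}, the live mean heads are therefore eventually within $2\gamma$ of the centroids. Proposition~\ref{prop:apart} and \eqref{eq:F2} now give a fixed $\gamma'\lesssim1/\rho$ such that
\begin{equation}\label{eq:approx}
\|\bar y^k-\bar y^l\|\ge\delta/2,\qquad\|y-\bar y^l\|^2-\|y-\bar y^k\|^2\ge-\gamma'
\end{equation}
for all live $k\ne l$ and all $y\in\calC^k$. Put $b=8\gamma'/\delta^2$, and replace each $y\in\calC^k$ by $(1-b)y+b\bar y^k$. The centroids do not change. The second expression in \eqref{eq:approx} is affine in $y$, so it becomes at least $-\gamma'+b\delta^2/4>0$. Hence $\calC$ is a strict Lloyd's minimum of the new data, and no point has moved by more than $2Rb$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:exact}}]
Fix a partition $\calC$. Let $\mathcal E$ be the set of datasets satisfying (G0) and \eqref{eq:approx}. Let $\mathcal E^+\subset\mathcal E$ consist of those for which $\calC$ is a strict Lloyd's minimum. The linear map at the end of the preceding proof sends $\mathcal E$ into $\mathcal E^+$. Its determinant is at least $(1-b)^{Np}$, and on $\mathcal E$ it changes the logarithm of the Gaussian density by $\lesssim b$. Therefore $\Pr[\mathcal E\setminus\mathcal E^+]\lesssim b\Pr[\mathcal E^+]$. Summing over $\calC$ gives a total of $\lesssim b\Lambda$.
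\end{proof}

\section{Exponentially Long Runs for Small $\rho$}\label{sec:lower}

We now prove Theorem~\ref{th:lower}. When $\rho$ is small, a leaf of the network keeps whichever label its point is first given. With polynomially many leaves there are exponentially many such choices. We use them to cancel the perturbation at the other agents to exponential accuracy, and then run a counter at a scale far below $\sigma$. In this section space is not rescaled, and the constants in $O(\cdot)$ are absolute.

\subsection{A Counter}

We adapt the construction of \citet{MS} to allow a positive diagonal. The diagonal is forced on us because a point attracts its own head.

Let $\lambda=1/200$. Consider \emph{spins} $s_1,\dots,s_{8n}\in\{\pm1\}$. Spin $m=8(i-1)+j$, with $1\le j\le8$, has \emph{level} $i$ and \emph{position} $j$. The spins in positions $3,5,7$ of the levels $i<n$ are \emph{gates}, and all others are \emph{followers}. Define a symmetric matrix $\Gamma$ with the following nonzero entries.
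\begin{itemize}
\item $\Gamma_{mm}=2\lambda^m$.
\item If $m$ is not in position $1$, then $\Gamma_{m-1,m}$ is $3\lambda^m$ for a follower $m$, and $2\lambda^m+3\lambda^{m+1}$ for a gate $m$.
\item For $i<n$, positions $2,4,6$ of level $i$ are joined to spin $8i+1$ with weights $3\lambda^{8i+1}\cdot(1,-1,1)$.
\item For $i<n$, positions $3,5,7$ of level $i$ are joined to spin $8i+8$ with weights $\lambda^{8i+9}\cdot(1,-1,1)$.
\end{itemize}
The \emph{field} at spin $m$ is
\[
u_m(s)=\lambda^{-m}\sum_{m'}\Gamma_{mm'}s_{m'}+3\cdot\mathbf 1_{\{m=1\}} .
\]
The spin is \emph{unstable} if $s_mu_m(s)<0$. Put $\varphi_m=0.9$ for a follower, and $\varphi_m=\lambda^{8i+9-m}$ for a gate of level $i$. Then $\varphi_m\ge\varphi:=\lambda^{14}$.

\begin{lemma}\label{lm:counter}
There are states $s^0=(-1,\dots,-1),s^1,\dots,s^{r_*}$ with $r_*>3^n$ and the following properties. For $1\le r\le r_*$, exactly one spin $m_r$ is unstable in $s^{r-1}$, and flipping it gives $s^r$. No spin is unstable in $s^{r_*}$. Any eight consecutive $m_r$ are distinct. In all these states $\varphi_m\le|u_m|\le6$, and $|u_m|\le2\varphi_m$ if $m$ is unstable.
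\end{lemma}

\begin{proof}
For a follower, $u_m$ is within $6\lambda$ of $3\iota+2s_m$, where $\iota$ is its \emph{input}. The input is $s_{m-1}$ outside position $1$. It is $1$ for $m=1$. For the first spin of a later level, it is the alternating sum of positions $2,4,6$ of the preceding level. All inputs below equal $\pm1$, so a follower is unstable exactly when it differs from its input.

For a gate of level $i$,
\[
u_m=2(s_{m-1}+s_m)+3\lambda(s_{m-1}+s_{m+1})\pm\varphi_ms_{8i+8},
\]
with the minus sign in position $5$. It is stable if $s_{m-1}=s_m$. If $s_m=s_{m+1}=-s_{m-1}$, only the last term remains. No other pattern will occur.

Suppose that all spins of levels $i,\dots,n$ equal $-\chi$, where $\chi=\pm1$, and that the first spin of level $i$ has input $\chi$. We claim that these levels pass, with one unstable spin at a time, to the state in which all their spins equal $\chi$. We also claim that the spins of level $i$ flip once each, in order, and that position $8$ makes the last flip. This is clear for $i=n$. For $i<n$, induction gives the following sequence.

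Positions $1$ and $2$ flip, and the input of level $i+1$ becomes $\chi$. Gate $3$ is stable until the later levels have all changed to $\chi$. Then positions $3$ and $4$ flip, and that input becomes $-\chi$. Gate $5$ is stable until the later levels have changed back to $-\chi$. Then positions $5$ and $6$ flip, and the input becomes $\chi$. Gate $7$ is stable until the later levels have changed to $\chi$ again. Finally positions $7$ and $8$ flip.

This proves the claim. Taking $i=1$ and $\chi=1$ gives at least $8\cdot3^{n-1}$ flips. Between two flips of a spin, the other seven spins of its level flip. The bounds on the fields follow from the two formulas above.
\end{proof}

The heads will respond to the spins only gradually, and with small errors. The counter tolerates both effects.

\begin{lemma}\label{lm:filter}
Let $0<\kappa\le\omega:=\varphi^2/1000$. Suppose that
\[
Y(0)=u(s^0),\qquad Y(t+1)=(1-\kappa)Y(t)+\kappa\,u(s(t)),
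\]
where $s(t)\in\{\pm1\}^{8n}$, and $s_m(t)=\operatorname{sign}Y_m(t)$ whenever $|Y_m(t)|>\omega$. Then $s(t)$ visits $s^1,\dots,s^{r_*}$ in this order.
\end{lemma}

\begin{proof}
We show by induction that time splits into stages $r=1,\dots,r_*$. Stage $r$ begins with a \emph{quiet period} of at least $0.1/\kappa$ rounds, in which $s_m^rY_m>\omega$ for all $m$. If $r<r_*$, it ends with a \emph{transition}, possibly empty, in which the same holds except that $|Y_{m_{r+1}}|\le\omega$. In particular only the states of Lemma~\ref{lm:counter} occur, so $|Y_m|\le6$ throughout.

The induction hypothesis is that, at the start of stage $r$, we have $s_m^rY_m>\omega$ for all $m$, and $s_m^rY_m\ge0.4\varphi_m$ for $m=m_{r+1}$. This holds for $r=1$ at $t=0$.

During the quiet period $s(t)=s^r$. Each stable spin has a field of its own sign and of size at least $\varphi$, so it keeps $s_m^rY_m>\omega$. For $m=m_{r+1}$ the field has the opposite sign and size between $\varphi_m$ and $2\varphi_m$. So the quiet period ends, but only after at least $(0.4\varphi_m-\omega)/(3\kappa\varphi_m)\ge0.1/\kappa$ rounds.

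During the transition $s(t)\in\{s^r,s^{r+1}\}$. In both states the field at $m_{r+1}$ has the sign of $s^{r+1}_{m_{r+1}}$. So $Y_{m_{r+1}}$ moves that way by at least $\kappa\varphi/2$ per round, and the transition lasts at most $5\omega/(\kappa\varphi)$ rounds. Every spin other than $m_{r+1}$ and $m_{r+2}$ is stable in both states and keeps $s_m^rY_m>\omega$.

It remains to consider $m=m_{r+2}$, if $r+2\le r_*$. Up to the start of the transition, its field has had the sign of $s^r_m$ since time $0$ or since its last flip was completed. In the first case $s_m^rY_m\ge\varphi_m$. In the second case at least seven quiet periods have passed, so $s_m^rY_m\ge(1-e^{-0.7})\varphi_m\ge\varphi_m/2$. During the transition $Y_m$ changes by at most $12\kappa\cdot5\omega/(\kappa\varphi)\le\varphi_m/10$. Hence $s_m^rY_m\ge0.4\varphi_m$ throughout the transition and at its end. This completes the induction.
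\end{proof}

\subsection{Cancelling the Perturbation}

The next lemma is a simple multidimensional form of the subset-sum phenomenon studied by \citet{Lueker}. Let $e_1,\dots,e_{16}$ be the standard basis.

\begin{lemma}\label{lm:tune}
There is $q_1=n^{O(1)}$, and there are $q_1$ pairs of vectors in $\R^{16}$, with norms in $[1/4,3/4]$ and total sum zero, for which the following holds. Perturb them independently with covariance $\sigma^2I$, where $4^{-n}\le\sigma\le1/(8nq_1)$. With probability $1-e^{-\Omega(n)}$, every vector of norm at most $1/4$ is within $2^{-50n}\sigma$ of a sum that takes exactly one point from each pair.
\end{lemma}

\begin{proof}
First consider a block of $b=1000n$ standard Gaussian vectors and a fixed target in the unit ball. Let $X$ count the nonempty subsets whose sum is within $r=2^{-52n}$ of the target. Let $\mathsf v=\Theta(2^{-832n})$ be the volume of a ball of radius $r$. Each subset sum has density $\Omega(b^{-8})$ near the target, so $\mathbb EX=\Omega(2^bb^{-8}\mathsf v)$, which exceeds $1$. The indicator vectors of two distinct nonempty subsets have Gram determinant at least $1$, so their sums have joint density at most $1$. Hence $\mathbb EX^2\le\mathbb EX+4^b\mathsf v^2$, and
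\[
\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2=\Omega(n^{-16}).
\]
Call $n^{18}$ independent blocks a group. An $r$-net of the unit ball has $2^{O(n)}$ points. So, with probability $1-e^{-\Omega(n^2)}$, the subset sums of a group approximate every point of the unit ball within $2r$.

Each pair has means $a+d$ and $a-d$, where $a=e_1/2$ for half of the pairs and $a=-e_1/2$ for the rest. There are $32n$ \emph{coarse} pairs, with $d=2^{-j}e_i$ for $2\le j\le2n+1$ and $1\le i\le16$. The remaining \emph{fine} pairs have $d=0$. Their differences, divided by $\sqrt2\sigma$, form $33n^2$ groups. We may assume that every group has the property above and that every perturbation has norm at most $n\sigma$.

Given a target, provisionally choose the first point of each fine pair. The perturbations of these points sum to at most $1/8$ in norm. Choose the coarse points so that their terms $\pm d$ sum to within $2\sigma$ of the target minus these perturbations. The terms $a$ cancel, and the coarse perturbations contribute at most $32n^2\sigma$. So the remaining error is at most $33n^2\sigma$. Divide it into $33n^2$ equal parts, and correct each part by switching a subset of the pairs in one group.
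\end{proof}

\subsection{The Network}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
Set
\[
q=2(n+1)q_1,\qquad Q=q(8nq_1)^2,\qquad\beta=\frac{8nq_1\rho}{1+\rho},\qquad\sigma=\frac1{\rho Qn^2},\qquad\vartheta=2^{-n}\sigma .
\]
Then $\beta\ge n$ and $q/Q\le\beta^{-2}$, and Lemma~\ref{lm:tune} applies for large $n$.

There are $8n$ \emph{spin agents} and $Q$ \emph{relays}, joined as a complete bipartite graph. Each spin agent also has $q$ leaves. Relays hold no data. Spin agent $m$ holds one point $y_m$ with mean $0$. The labels are the \emph{active} labels $0,\dots,n$ and the \emph{spare} labels $0',\dots,n'$. For each spin agent $m$ and each active label $k$, a set of $2q_1$ leaves of $m$ holds a copy of the points of Lemma~\ref{lm:tune}, one point per leaf. In each pair, one point will have label $k$ and the other label $k'$.

With probability $1-o(1)$, the conclusion of Lemma~\ref{lm:tune} holds for all copies and every perturbation has norm at most $n\sigma$. We assume this.

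\medskip
\noindent\emph{Step 1: encoding the counter.}
A spin of level $i$ has two \emph{candidate} labels, $i-1$ and $i$. If $y_m$ has candidate label $k$, we set $s_m=(-1)^k$. Let $S_k$ be the set of spins with candidate $k$, so that $|S_k|\le16$.

Choose vectors $a_m^k\in\R^{16}$, $m\in S_k$, with $\|a_m^k\|^2=\vartheta^2\lambda^m$ and, for $m<m'$,
\[
\ip{a_m^k}{a_{m'}^k}=\begin{cases}\vartheta^2\Gamma_{mm'}&\text{if $m$ has level $k$},\\0&\text{otherwise}.\end{cases}
\]
Such vectors exist. Each row of $\Gamma$ has at most four nonzero entries off the diagonal, and these satisfy $|\Gamma_{mm'}|\le3\lambda^{\max(m,m')}\le\lambda^{(m+m')/2}/4$. So the prescribed Gram matrix is diagonally dominant after scaling to unit diagonal.

By construction, $\sum_k\ip{a_m^k}{a_{m'}^k}=\vartheta^2\Gamma_{mm'}$ for all $m,m'$, where the sum is over common candidates. Let
\[
b^k(s)=\sum_{m\in S_k}\frac{1+(-1)^ks_m}{2}\,a_m^k
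\]
be the sum of the vectors of the spins that have label $k$. Summing over the two candidates of $m$, we get
\begin{equation}\label{eq:encode}
2\sum_k(-1)^k\ip{a_m^k}{b^k(s)}=\vartheta^2\lambda^m\big(u_m(s)+c_m\big),
\end{equation}
where $c_m=O(1)$ does not depend on $s$. Put $A_k=\vartheta\lambda^{4k}$, so that $\|a_m^k\|=\Theta(A_k)$ for $m\in S_k$.

\medskip
\noindent\emph{Step 2: labeling the leaves.}
Suppose that the leaves have been labeled. Let $\hat x$ be the fixed point of \eqref{eq:update} when the spin points are left out. Fix a label and omit it from the notation. Let $F_m$ be the sum of the $q_1$ points with this label on the leaves of $m$, and let $\bar x$ be the average of $\hat x_m$ over the spin agents. The head at each relay is $\bar x$. At a leaf of $m$ it is $(y+\rho\hat x_m)/(1+\rho)$ if the leaf's point $y$ has this label, and $\hat x_m$ otherwise. The equation at $m$ is therefore
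\begin{equation}\label{eq:force}
F_m=q_1\hat x_m+(1+\rho)Q(\hat x_m-\bar x).
\end{equation}
Solving it shows that each $q_1\hat x_m$ is a convex combination of the $F_{m'}$, with coefficients that are the same for all labels.

For an active label $k$ we prescribe the following values of $\hat x_m^k$:
\[
\begin{cases}
y_m-\sqrt{1+c_m/\beta}\;a_m^k&\text{if $m\in S_k$ and $k$ is even},\\
y_m-a_m^k&\text{if $m\in S_k$ and $k$ is odd},\\
y_m+(k+1)\sigma e_1&\text{if $m\notin S_k$}.
\end{cases}
\]
They have norm at most $3n\sigma$. By \eqref{eq:force}, they require sums $F_m$ of norm at most $5\rho Q\cdot3n\sigma\le1/4$. By Lemma~\ref{lm:tune}, we can label the leaves so that all prescribed values are met within $2^{-50n}\sigma\le A_n/\beta^2$. For $m\in S_k$ put $\tilde a_m^k=y_m-\hat x_m^k$. Then
\begin{equation}\label{eq:tuned}
\tilde a_m^k=a_m^k+O(A_k/\beta),\qquad
\beta\sum_k(-1)^k\|\tilde a_m^k\|^2=\vartheta^2\lambda^m\big(c_m+O(1/\beta)\big).
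\end{equation}

By \eqref{eq:force}, the sum $\hat x_m^k+\hat x_m^{k'}$ is a linear function of the leaf perturbations that does not depend on our choices. It has norm at most $2n\sigma$ and is independent of the spin points. Hence all heads of $\hat x$ at spin agents have norm at most $6n\sigma$. Moreover, up to an error $O(\vartheta)$, the vector $y_m-\hat x_m^{k'}$ is $2y_m$ plus a vector independent of $y_m$. By \eqref{eq:gauss}, with probability $1-o(1)$ it has norm at least $\sigma/n$ for all $m,k$.

\medskip
\noindent\emph{Step 3: the seeds.}
Write $x(t)=\hat x+\xi(t)$. At every agent we take $\xi^k(0)=b^k(s^0)/\beta$ for active labels, and $\xi^{k'}(0)=0$ for spare labels.

We claim that in every round the leaves keep their labels and each spin point takes one of its candidates. As long as this is so, $\xi^{k'}$ stays zero. Also $\xi^k$ obeys \eqref{eq:update} with every leaf point replaced by $0$ and $y_m$ replaced by $\tilde a_m^k$. By convexity, $\xi^k=O(A_k)=O(\vartheta)$ at every agent. So both candidate heads of $y_m$ are within $O(\vartheta)$ of it, and all its other heads are at distance at least $\sigma/n$. At a leaf with point $y$, the head with the leaf's label is within $7n\sigma$ of $y/(1+\rho)$, and all other heads have norm at most $7n\sigma$. Since $\|y\|/(1+\rho)\ge1/(10\rho)>14n\sigma$, the leaf keeps its label. The claim follows by induction. In particular no cluster is ever empty.

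The seeds have norm at most $1$. Summing \eqref{eq:force} over $m$ shows that, for each label, the degree-weighted mean of $\hat x$ over the whole network equals $\bar x$. Hence, for active labels,
\[
z_0^k=\frac1{8n}\sum_my_m+(k+1)\Big(1-\frac{|S_k|}{8n}\Big)\sigma e_1+O(\vartheta).
\]
Here $|S_0|=|S_n|=8$ and $|S_k|=16$ otherwise, so these points are at least $\sigma/2$ apart. Up to $O(\vartheta)$, the sums $z_0^k+z_0^{k'}$ are Gaussians with covariance $\sigma^2I/(4nq_1)$, independent of each other and of the spin points. By \eqref{eq:gauss}, with probability $1-o(1)$ all $K$ mean seeds are at least $\sigma/(nq_1)$ apart. So the seeds are admissible as asserted.

\medskip
\noindent\emph{Step 4: the heads filter the spins.}
Fix an active label $k$ and omit it where possible. All relays have the same value $w$ of $\xi$. Let $\xi_{\rm av}$ be the average of $\xi_m$ over the spin agents. At a spin agent the relays carry all but an $O(\beta^{-2})$ fraction of the weight in $\mu_m$. Thus
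\[
w(t+1)=(1-\alpha)w(t)+\alpha\xi_{\rm av}(t),\qquad
\xi_m(t+1)=(1-\alpha)\xi_m(t)+\alpha w(t)+O(\alpha A_k/\beta^2).
\]
The differences $\xi_{\rm av}-w$ and $\xi_m-\xi_{\rm av}$ start at zero. Apart from the error terms they are multiplied by $1-2\alpha\ge0$ and $1-\alpha$ in each round, so they stay $O(A_k/\beta^2)$. The leaves carry an $O(\beta^{-2})$ fraction of the total degree. Let $\bar\xi$ be the degree-weighted mean of $\xi$ over the network. Then, at every spin agent, both $\xi_m$ and $\mu_m-\hat x_m$ equal $\bar\xi+O(A_k/\beta^2)$.

Apply \eqref{eq:mean} to the system for $\xi$. Each of the $q_1$ leaves of $m$ with label $k$ contributes $-\rho\xi_m/(1+\rho)$. Put $Z^k=\beta\bar\xi$ and $\kappa=h\beta\le1/\beta$. Using \eqref{eq:tuned}, we obtain
\[
Z^k(t+1)=(1-\kappa)Z^k(t)+\kappa\big(b^k(s(t))+O(\|\bar\xi(t)\|)+O(A_k/\beta)\big).
\]
Since $\bar\xi=O(A_k)$, this gives $Z^k=O(A_k)$, and hence the better bound $\bar\xi=O(A_k/\beta)$. Let $\hat Z^k$ solve the same recursion without error terms, with $\hat Z^k(0)=Z^k(0)=b^k(s^0)$. Then, uniformly in $t$,
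\begin{equation}\label{eq:filtered}
\beta\xi_m^k(t)=\hat Z^k(t)+O(A_k/\beta)\quad\text{at every spin agent }m .
\end{equation}

\medskip
\noindent\emph{Step 5: the run follows the counter.}
Define $Y_m(t)$ by
\[
\vartheta^2\lambda^m\big(Y_m(t)+c_m\big)=2\sum_k(-1)^k\ip{a_m^k}{\hat Z^k(t)} .
\]
The number $\kappa$ is the same for all labels. So by \eqref{eq:encode}, $Y$ satisfies the recursion and the initial condition of Lemma~\ref{lm:filter}.

The squared distance from $y_m$ to its odd candidate, minus that to its even candidate, equals $-\sum_k(-1)^k\|\tilde a_m^k-\xi_m^k(t)\|^2$. Expanding the squares and using \eqref{eq:tuned} and \eqref{eq:filtered}, this is
\[
\frac{\vartheta^2\lambda^m}{\beta}\big(Y_m(t)+O(1/\beta)\big).
\]
For large $n$, both $\kappa$ and the error term are smaller than $\omega$. Hence $s_m(t)=\operatorname{sign}Y_m(t)$ whenever $|Y_m(t)|>\omega$. By Lemmas~\ref{lm:counter} and~\ref{lm:filter}, the partition changes at least $r_*-1\ge3^n$ times.
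\end{proof}

\section{Conclusions}

The parameter $\rho$ was introduced to control the accuracy of $NK$-means. It also decides whether the algorithm has polynomial smoothed complexity. Above a polynomial threshold the heads stay apart, and the partition settles in a number of rounds that is linear in $\rho$ and polynomial in everything else. For fixed $\rho$, disagreement among the agents can undo the perturbation, and the run can be exponentially long.

Three questions remain open. The exponent of the threshold is known only to lie between $1$ and a large constant. The seeds in Theorem~\ref{th:lower} depend on the perturbed data, as the upper bounds here and in \citet{AMR} allow, and we do not know whether small $\rho$ can be exponentially slow from seeds chosen in advance. Finally, we do not know whether a polynomial $\rho$ gives an exact Lloyd's minimum when $K$ and $p$ grow.

\end{document}
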